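# A sharp threshold for stag selection under generalized reinforcement learning with a fixed step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized reinforcement (GR) learning in the stag hunt game with a fixed step size $\tau$ and arbitrary initial strategies. Suppose only the stag equilibrium payoff $u_{11}$ is positive and the hare payoff $u_2$ is negative. An explicit series $R$ then decides local stability in a continuum population: stag is stable if $R<1$ and unstable if $R>1$. If also $|u_2|\ge\tau u_{11}^2/2$, stag is globally asymptotically stable if and only if $R\le1$, and the constant $1/2$ cannot be lowered. Under the same condition, $N$ randomly matched agents who start away from stag need time of order $\log N$, of order $\sqrt N$, or at least exponential in $N$ to settle on it, according as $R<1$, $R=1$ or $R>1$. If the hare payoff is positive, hare is almost globally stable in the continuum exactly when the miscoordination payoff is negative.

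*JEL classification:* C72, C73

*Keywords:* Reinforcement learning; Equilibrium selection; Stag hunt game; Convergence time

## 1. Introduction

This paper asks when a population that follows the generalized reinforcement (GR) rule of Lahkar and Seymour (2014) learns to play the efficient equilibrium of the stag hunt game. The rule raises the probability of an action after a positive payoff and lowers it after a negative one, in proportion to a step size $\tau$. Let $u_{11}$ be the payoff at the stag equilibrium, $u_2$ the payoff to hare, and $u_{12}$ the payoff to stag against hare. Lahkar (2017, Proposition 3.1) shows that stag is globally asymptotically stable if $u_{11}>0>u_2$ and $u_{11}>|u_{12}|$. That result concerns the GR dynamic, the differential equation obtained when $\tau\to0$ and all agents share one mixed strategy. At any positive step size, agents have different experiences and their strategies spread out. We analyze this learning process itself.

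We obtain three selection results. The first, Proposition 3.3, replaces the ratio $|u_{12}|/u_{11}$ by an explicit number $R$. This is the expected number of hare plays that one hare play provokes in a population of stag hunters. If $u_{11}>0>u_2$ and $|u_2|\ge\tau u_{11}^2/2$, stag attracts every initial distribution of strategies if and only if $R\le1$. Lahkar's condition emerges as $\tau\to0$, and for each game that meets it we give an explicit range of step sizes over which stag is selected. Proposition 3.7 shows that the restriction on $u_2$ cannot be dropped and that its constant is optimal.

The second, Proposition 3.5, concerns $N$ agents under the same assumptions. If $R<1$, hare disappears for good in $O(\log N)$ periods, however the agents are matched. With uniform matching and a start away from stag, this order is exact. It becomes $\sqrt N$ at $R=1$ and at least exponential in $N$ when $R>1$.

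The third concerns hare. Lahkar (2017, Proposition 3.2) obtains almost global convergence to hare when $u_2>0$ and $-u_{12}>u_{11}-u_2$. Proposition 3.8 shows that in a continuum with $u_2>0$ and a fixed step size, the necessary and sufficient condition is just $u_{12}<0$.

Learning rules of this kind go back to Bush and Mosteller (1955) and Cross (1973). As in Börgers and Sarin (1997) and Lahkar (2017), payoffs are stimuli measured from an aspiration level of zero. Our conditions are therefore not invariant under affine transformations of payoffs.

Section 2 describes the process, Section 3 states and proves the results, and Section 4 relates them to earlier work.

## 2. The model

Action 1 is stag and action 2 is hare. The payoff to action $i$ against action $j$ is $u_{ij}\in[-1,1]$, where
$$u_{11}>u_{21}=u_{22}=:u_2>u_{12}.\tag{1}$$
Fix $\tau\in(0,1)$. In each period $t=0,1,\dots$, agents are paired and draw actions independently from their mixed strategies. An agent who plays $i$ and receives $u$ revises the probability $x_i$ of that action to
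$$x_i'=x_i+\tau u^+(1-x_i)+\tau u^-x_i,\tag{2}$$
where $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$. This is the GR rule. We describe a strategy by the probability $y$ of hare.

**Continuum population.** The state is the distribution of the strategy $Y_t$ of a representative agent, and $m_t=\mathbb EY_t$. In period $t$, her opponent plays hare with probability $m_t$, independently of her history and action. The distribution of $Y_0$ is arbitrary.

The stag state $m=0$ is *stable* if $\sup_t m_t\to0$ as $m_0\to0$, uniformly over initial distributions. It is *asymptotically stable* if, in addition, $m_t\to0$ whenever $m_0$ is small enough. It is *globally asymptotically stable* if it is stable and $m_t\to0$ from every initial distribution. Stability of the hare state $m=1$ is defined symmetrically.

**Finite population.** There is an even number $N$ of agents, with strategies $y_i(t)$. Let $S_t=\sum_i y_i(t)$, and let $\mathcal F_t$ be the history before period $t$. A *matching rule* chooses a perfect matching in each period before actions are drawn. It may be random and may depend on the history. Under *uniform matching*, the matchings are independent and uniformly distributed. The *selection time* $T\le\infty$ is the first period from which nobody ever plays hare.

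Except in Section 3.5, we assume
$$u_{11}>0>u_2>u_{12}.\tag{3}$$
Put
$$\alpha=\tau u_{11},\qquad \beta=\tau|u_{12}|,\qquad \gamma=\tau|u_2|,\qquad p=1-\alpha,\qquad q=1-\gamma,$$
and note that $\gamma<\beta$. By (2), playing hare moves $y$ to $qy$. Playing stag against stag moves it to $py$. Playing stag against hare moves it to $J(y)=\beta+(1-\beta)y$. Against an opponent who plays hare with probability $m$, a function $f$ of the next strategy therefore has expectation
$$P_mf(y)=yf(qy)+(1-y)\big[(1-m)f(py)+mf(J(y))\big].\tag{4}$$
The expected change in $y$, evaluated at $m=y$ and divided by $\tau$, gives the GR dynamic
$$\dot y=-y\big[(u_{11}-|u_{12}|)(1-y)^2+|u_2|y\big].\tag{5}$$

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $t$, $N$ or the state.

## 3. Equilibrium selection

### 3.1. The threshold

Define
$$H(y)=\sum_{k\ge1}h_ky^k,\qquad h_k=\frac{\prod_{j=1}^{k-1}(q^j-p^j)}{\prod_{j=1}^{k}(1-p^j)},\qquad R=H(\beta).\tag{6}$$
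The series converges for all $y$, because $h_{k+1}=h_k(q^k-p^k)/(1-p^{k+1})$ and $q^k-p^k\to0$. Define also
$$G(y)=(1-y)\big[H(J(y))-H(py)\big],\qquad K(y)=H(J(y))-H(y).$$
Then $G(0)=K(0)=R$. Let $L>0$ be a Lipschitz constant for $G$ on $[0,1]$.

**Lemma 3.1.** *An agent who starts at $y$ and meets only stag plays hare $H(y)$ times in expectation. For $y,m\in[0,1]$,*
$$\min\{\alpha,\gamma\}H(y)\le y\le\max\{\alpha,\gamma\}H(y)\le H(y),\tag{7}$$
$$P_mH(y)-H(y)=mG(y)-y,\tag{8}$$
$$1-G(y)=(1-y)\big[1-K(y)\big]+y\big[H(y)-H(qy)\big].\tag{9}$$
*If $R\le1$, then $\gamma<\alpha$, all $h_k$ are positive, and $R>\beta/\alpha$.*

*Proof.* Comparing coefficients gives
$$H(y)=y+yH(qy)+(1-y)H(py),$$
that is, $P_0H(y)=H(y)-y$. Identities (8) and (9) follow by rearranging.

Against stag, $Y_t\le\max\{p,q\}^t\to0$. Summing $\mathbb E[H(Y_t)-H(Y_{t+1})]=\mathbb EY_t$ over $t$ therefore gives $H(y)=\sum_t\mathbb EY_t$. Summing
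$$\mathbb E[Y_t-Y_{t+1}]=\mathbb E\big[Y_t\big(\gamma Y_t+\alpha(1-Y_t)\big)\big]$$
then gives (7).

If $\gamma\ge\alpha$, (7) implies $R\ge\beta/\gamma>1$. So $R\le1$ forces $q>p$, whence $h_k>0$ and $R>h_1\beta=\beta/\alpha$. ∎

One hare play moves a committed stag hunter from $0$ to $\beta$, which explains the interpretation of $R$ in the introduction.

We record three consequences. First, a revision takes $y$ to some $y'\ge\min\{p,q\}y$, so (7) gives
$$H(y')\ge\rho H(y),\qquad \rho=\min\{p,q\}\min\{\alpha,\gamma\}.\tag{10}$$
Second, in the continuum, $v_t=\mathbb EH(Y_t)$ satisfies
$$v_{t+1}-v_t=m_t\,\mathbb E\big[G(Y_t)-1\big].\tag{11}$$
Third, when agents with strategies $y$ and $z$ meet, the change $D$ in $H(y)+H(z)$ satisfies
$$\mathbb ED=z\big[G(y)-1\big]+y\big[G(z)-1\big].\tag{12}$$

For a global result, we must pass from $G(0)\le1$ to $G\le1$ on all of $[0,1]$. We do so under the condition
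$$|u_2|\ge\tfrac12\tau u_{11}^2,\qquad\text{equivalently}\qquad\gamma\ge\alpha^2/2.\tag{13}$$
In any game satisfying (3), this holds for all small $\tau$.

**Lemma 3.2.** *Assume (13) and $\gamma<\alpha$. Then $\phi(y)=(1-y)H'(y)$ is strictly decreasing on $[0,1]$. Moreover:*

*(i) If $R<1$, then $1-G\ge\eta:=\min\{(1-R)/2,\ \gamma/(4\alpha)\}$ on $[0,1]$.*

*(ii) If $R=1$, there is $c_0>0$ such that $1-G(y)\ge c_0y$ on $[0,1]$.*

*Proof.* We have $\phi(y)=h_1+\sum_{k\ge1}d_ky^k$ with $d_k=(k+1)h_{k+1}-kh_k$. The recursion for $h_k$ and the identity $1-(k+1)p^k+kp^{k+1}=\alpha^2\sum_{j=1}^kjp^{j-1}$ give, for all parameter values,
$$d_k=\frac{h_k}{1-p^{k+1}}\Big[\alpha^2\sum_{j=1}^kjp^{j-1}-(k+1)\gamma\sum_{j=1}^kq^{j-1}\Big].\tag{14}$$
Since $p^{j-1}$ decreases in $j$, Chebyshev's sum inequality gives
$$\sum_{j=1}^kjp^{j-1}\le\frac{k+1}{2}\sum_{j=1}^kp^{j-1}.$$
As $h_k>0$, $p<q$ and $\gamma\ge\alpha^2/2$, we get $d_k\le0$, strictly for $k\ge2$. So $\phi$ is strictly decreasing.

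Because $1-J(y)=(1-\beta)(1-y)$, it follows that
$$(1-y)K'(y)=\phi(J(y))-\phi(y)\tag{15}$$
is negative for $y<1$. Hence $K\le R$. Also $H(y)-H(qy)\ge h_1\gamma y$, so (9) yields
$$1-G(y)\ge(1-y)(1-R)+(\gamma/\alpha)y^2.$$
Treating $y\le1/2$ and $y\ge1/2$ separately proves (i).

If $R=1$, the continuous function $(1-G(y))/y$ is positive on $(0,1]$. By (9), it tends to $-K'(0)>0$ as $y\to0$. This proves (ii). ∎

### 3.2. Selection of the stag equilibrium

**Proposition 3.3.** *Consider the continuum population under (3), with any $\tau\in(0,1)$.*

*(i) If $R<1$, the stag state is asymptotically stable. If $R>1$, there is $\varepsilon>0$ such that $\liminf_t m_t\ge\varepsilon$ whenever $m_0>0$.*

*(ii) Under (13), the stag state is globally asymptotically stable if and only if $R\le1$. From every initial distribution,*
$$m_t\le\frac{\alpha}{\gamma}(1-\gamma\eta)^tm_0\quad\text{if }R<1,\qquad\qquad m_t\le\frac Ct\quad\text{if }R=1.$$

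*Proof.* (i) By (7), $\min\{\alpha,\gamma\}v_t\le m_t\le v_t$. By (11),
$$|v_{t+1}-v_t-(R-1)m_t|\le Lm_t^2.$$
Let $\delta=|R-1|/(2L)$. If $R<1$ and $v_t\le\delta$, then $v_{t+1}\le(1-c)v_t$. This gives asymptotic stability.

If $R>1$, then $v_t\le\delta$ implies $v_{t+1}\ge(1+c)v_t$, while $v_t>\delta$ implies $v_{t+1}>\rho\delta$ by (10). So if $v_0>0$, the sequence eventually exceeds $\delta$ and never afterwards falls below $\rho\delta$.

(ii) Necessity follows from (i). If $R\le1$, then $\gamma<\alpha$, so Lemma 3.2 applies and $\gamma v_t\le m_t\le\alpha v_t$.

For $R<1$, (11) gives $v_{t+1}\le v_t-\eta m_t\le(1-\gamma\eta)v_t$. For $R=1$, it gives $v_{t+1}\le v_t-c_0\gamma^2v_t^2$. We then use the fact that, for any $\lambda>0$ and any nonnegative sequence,
$$a_{s+1}\le a_s-\lambda a_s^2\ \text{ for all }s<t\quad\Longrightarrow\quad a_t\le\frac1{\lambda t}.\tag{16}$$
This holds because $1/a_{s+1}\ge1/a_s+\lambda$ as long as the terms are positive. In both cases $v_t$ is nonincreasing, which gives stability. ∎

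We now compare $R\le1$ with the condition in Lahkar (2017).

**Corollary 3.4.** *Assume (3). If $u_{11}>|u_{12}|$, then (13) and $R<1$ both hold whenever*
$$\tau\le\min\Big\{\frac{2|u_2|}{u_{11}^2},\ \frac1{|u_{12}|}-\frac1{u_{11}}\Big\},$$
*and $R\to|u_{12}|/u_{11}$ as $\tau\to0$. If $u_{11}\le|u_{12}|$, then $R>1$ for every $\tau$.*

*Proof.* In the first case, $\gamma<\beta<\alpha$ and (13) holds. Lemma 3.2 gives $H'(y)\le1/(\alpha(1-y))$. Hence
$$\frac\beta\alpha<R\le\frac{-\log(1-\beta)}{\alpha}<\frac{\beta}{\alpha(1-\beta)}\le1,$$
where the last step is the second bound on $\tau$. These inequalities also give the limit. The second case follows from the last statement of Lemma 3.1. ∎

Thus, in every game covered by Lahkar's proposition, the learning process itself selects stag for all small $\tau$ and all initial distributions. In clock time $s=\tau t$, Proposition 3.3 bounds the share of hare by $(u_{11}/|u_2|)e^{-\eta|u_2|s}m_0$, and $\eta$ stays bounded away from zero as $\tau\to0$.

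At a given step size, however, (5) is too optimistic. Take $\tau=1/2$, $u_{11}=1$ and $u_2=-1/2$. The GR dynamic selects stag for every admissible $u_{12}$. Evaluating (6) shows that the learning process does so only for $|u_{12}|$ up to about $0.856$.

### 3.3. Finite populations

We say that $T$ is *of order* $a_N$ if, for each $\varepsilon>0$, there is $A$ such that $\mathbb P(a_N/A\le T\le Aa_N)\ge1-\varepsilon$ for all large $N$.

**Proposition 3.5.** *Assume (3). If (13) holds and $R<1$, then for every matching rule and all initial strategies,*
$$\mathbb P(T>t)\le(N/\gamma)(1-\gamma\eta)^t.\tag{17}$$
*Under uniform matching, with $S_0\ge\sigma N$ for a fixed $\sigma>0$:*

*(i) If (13) holds and $R<1$, then $T$ is of order $\log N$.*

*(ii) If (13) holds and $R=1$, then $T$ is of order $\sqrt N$.*

*(iii) If $R>1$, there is $c_\sigma>0$ such that $\mathbb P(T\le e^{c_\sigma N})\to0$.*

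Let $V_t=\sum_iH(y_i(t))$. The lower bounds in (ii) and (iii) rest on the following estimate.

**Lemma 3.6.** *Under uniform matching, there is a constant $C_1>0$ such that, for all $\theta\in(0,1]$,*
$$\mathbb E\big[e^{-\theta(V_{t+1}-V_t)}\mid\mathcal F_t\big]\le\exp\Big(-\theta(R-1)S_t+C_1\theta^2S_t+C_1\theta S_t^2/N\Big).$$

*Proof.* Consider a pair with strategies $y,z$, and let $D$ be as in (12). Then $\mathbb ED\ge(R-1)(y+z)-2Lyz$. The variable $D$ is bounded. If both play stag, then $|D|\le C(y+z)$, and the other outcomes have total probability at most $y+z$. So $\mathbb ED^2\le C(y+z)$, and
$$\mathbb Ee^{-\theta D}\le1-\theta\mathbb ED+C\theta^2\mathbb ED^2\le e^{[-\theta(R-1)+C\theta^2](y+z)}\,e^{2L\theta yz}.$$
The last factor is at most $1+\lambda yz$ with $\lambda=C\theta$. Given the matching $M$, the pairs are independent. It therefore remains to average $\prod_{\{i,j\}\in M}(1+\lambda y_iy_j)$ over $M$.

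Put $n=N/2$. A given set of $k$ disjoint pairs lies in $M$ with probability $1/[(N-1)(N-3)\cdots(N-2k+1)]$. The denominator is at least
$$n(n-1)\cdots(n-k+1)\ge(n!)^{k/n}\ge(n/e)^k.$$
The sum of $\prod y_iy_j$ over all such sets is at most $(S_t^2/2)^k/k!$. Expanding the product gives
$$\mathbb E_M\prod_{\{i,j\}\in M}(1+\lambda y_iy_j)\le\sum_{k\ge0}\frac{(e\lambda S_t^2/N)^k}{k!}=\exp(e\lambda S_t^2/N).\qquad∎$$

*Proof of Proposition 3.5.* If $T\le t$, nobody plays hare in period $t$. With (7), this gives
$$\mathbb P(T\le t)\le\mathbb Ee^{-S_t}\le\mathbb Ee^{-\theta V_t}\qquad\text{for }0<\theta\le\min\{\alpha,\gamma\}.\tag{18}$$
Under any matching rule,
$$\mathbb P(T\le t\mid\mathcal F_t)=\prod_i\prod_{s\ge0}\big(1-p^sy_i(t)\big)\ge1-S_t/\alpha.$$
When $R\le1$ we have $S_t\le\alpha V_t$, and so
$$\mathbb P(T>t)\le\mathbb E\min\{1,V_t\}.\tag{19}$$

*The case $R<1$.* Condition on the matching and sum (12) over its pairs. Lemma 3.2 gives
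$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\eta S_t\le(1-\gamma\eta)V_t.$$
Since $V_0\le N/\gamma$, (19) gives (17). Also $S_t\ge p^tS_0$, so (18) gives $\mathbb P(T\le t)\le\exp(-\sigma Np^t)$. These two bounds prove (i).

*The case $R>1$.* Fix positive $\theta\le\min\{\alpha,\gamma\}$ and $\delta$ with $C_1(\theta+\delta)\le R-1$. Let $Z_t=e^{-\theta V_t}$. If $S_t\le\delta N$, Lemma 3.6 gives $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t$. Otherwise, (7) and (10) give $Z_{t+1}\le e^{-\theta\rho\delta N}$. Hence
$$\mathbb P(T\le t)\le\mathbb EZ_t\le e^{-\theta\sigma N}+te^{-\theta\rho\delta N},$$
which proves (iii).

*The case $R=1$: lower bound.* Let $N$ be large, and put $\theta=N^{-1/2}$, $w=\theta V_t$ and $Z_t=e^{-w}$. The exponent in Lemma 3.6 is at most $a=C_1\theta(w+w^2)$. If $V_t\le N/(4C_1)$, then $a\le w/2$, so
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]-Z_t\le e^{-w}(e^a-1)\le C_1\theta(w+w^2)e^{-w/2}\le C\theta.$$
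Otherwise, (10) gives $Z_{t+1}\le e^{-\rho\sqrt N/(4C_1)}\le C\theta$. By (18),
$$\mathbb P(T\le t)\le e^{-\sigma\sqrt N}+Ct/\sqrt N.\tag{20}$$

*The case $R=1$: upper bound.* We first modify $H$ so that every pair other than $(0,0)$ contributes either drift or variance. Let $\psi(y)=(y-\beta)^+$. Whenever $\gamma<\alpha$, we have $\psi(py)\le\psi(qy)\le q\psi(y)$ and $\psi(J(y))\le y$. Therefore
$$P_m\psi(y)-\psi(y)\le my-\gamma\psi(y).\tag{21}$$
Put $W=H+(c_0/2)\psi$, so that $y\le W(y)\le Cy$. Let $\tilde D$ be the change in $W(y)+W(z)$ when $y$ meets $z$. By (12), (21) and Lemma 3.2,
$$\mathbb E\tilde D\le-c_0yz-\tfrac12c_0\gamma\big[\psi(y)+\psi(z)\big]\le0.\tag{22}$$

We claim that the continuous function $\Phi(y,z)=-\mathbb E\tilde D+\mathbb E\tilde D^2$ is at least $c(y+z)$ on $[0,1]^2$. Near the origin, exactly one agent plays hare with probability at least $(y+z)/2$, and then $\tilde D$ is close to $W(\beta)=1$. So the claim holds near the origin. By compactness, it remains to check that $\Phi>0$ at every other point. If $yz>0$ or $\max\{y,z\}=1$, this follows from (22). In the remaining cases, both agents play stag with positive probability, and then $\tilde D<0$.

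Since $\tilde D$ is bounded, $e^{-\theta\tilde D}\ge1-\theta\tilde D+c\theta^2\tilde D^2$ for $\theta\in(0,1]$. Using $\mathbb E\tilde D\le0$ and the claim, we find $c_1\in(0,1/2]$ such that
$$\mathbb Ee^{-\theta\tilde D}\ge1+c\theta^2\Phi(y,z)\ge e^{c_1\theta^2[W(y)+W(z)]}.$$
Let $Q_t=\sum_iW(y_i(t))\ge V_t$. Multiplying over the pairs of any matching gives
$$\mathbb E[e^{-\theta Q_{t+1}}\mid\mathcal F_t]\ge e^{-(\theta-c_1\theta^2)Q_t}.$$
Set $\theta_0=1$ and $\theta_{s+1}=\theta_s-c_1\theta_s^2$. Then $\mathbb Ee^{-Q_{2t}}\ge\mathbb Ee^{-\theta_tQ_t}$, and $\theta_t\le1/(c_1t)$ by (16). Since $\min\{1,x\}\le2(1-e^{-x})$ for $x\ge0$, (19) yields
$$\mathbb P(T>2t)\le\frac{2\,\mathbb EQ_t}{c_1t}.\tag{23}$$

Finally, averaging (22) over the uniform matching gives
$$\mathbb E[Q_{t+1}-Q_t\mid\mathcal F_t]\le-\frac{c_0}{N-1}\sum_{i<j}y_i(t)y_j(t)\le-\frac{c_0}{2N}(S_t^2-S_t).$$
The first inequality shows that $\mathbb EQ_t$ is nonincreasing. Because $S_t\ge cQ_t$, the second and Jensen's inequality give $\mathbb EQ_{t+1}\le\mathbb EQ_t-c(\mathbb EQ_t)^2/N$ as long as $\mathbb EQ_t$ exceeds a suitable constant. By (16), $\mathbb EQ_t\le C(1+N/t)$. Then (23) gives
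$$\mathbb P(T>2t)\le C\big(1/t+N/t^2\big).$$
Together with (20), this proves (ii). ∎

### 3.4. Weak negative reinforcement of hare

When $u_{11}>|u_{12}|$, any negative hare payoff suffices for global convergence of (5). This fails at a fixed step size.

**Proposition 3.7.** *Consider the continuum population started at $m_0=1$.*

*(i) Under (3), if $\gamma\le(\beta/8)^{14}$, then $m_t\ge63/64$ for all $t$, whatever the value of $u_{11}$.*

*(ii) For every $\kappa\in(0,1/2)$, there are a game satisfying (3) and a step size such that $|u_2|=\kappa\tau u_{11}^2$ and $R<1$, but $\inf_t m_t>0$. Hence the constant in (13) cannot be lowered.*

*Proof.* (i) Let $X_t=1-Y_t$, $\bar x_t=\mathbb EX_t$ and $w_t=\mathbb E\sqrt{X_t}$, so that $w_t^2\le\bar x_t\le w_t$. Playing hare raises $\sqrt{X_t}$ by at most $\sqrt\gamma$. Playing stag against stag raises it by at most 1. Playing stag against hare lowers it by at least $\beta\sqrt{X_t}/2$. By Jensen's inequality,
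$$w_{t+1}-w_t\le\sqrt\gamma+\bar x_t^2-\tfrac\beta2(1-\bar x_t)\bar x_t^{3/2}.$$
Let $\delta=(\beta/8)^2$ and suppose $w_t\le\delta$. Then $\bar x_t\le1/2$ and $\bar x_t^2\le(\beta/8)\bar x_t^{3/2}$. As $w-\beta w^3/8$ is increasing on $[0,1]$,
$$w_{t+1}\le w_t-\tfrac\beta8w_t^3+\sqrt\gamma\le\delta-\tfrac\beta8\delta^3+\sqrt\gamma\le\delta.$$
Since $w_0=0$, we get $\bar x_t\le\delta\le1/64$ for all $t$.

(ii) Take $u_{11}=1$, so that $\alpha=\tau$ and $\gamma=\kappa\alpha^2$. Then $0<h_k\le1/\alpha$. By (14),
$$d_1=\frac{1-2\kappa}{2-\alpha},\qquad d_k\ge-k(k+1).$$
Put $b=(1-2\kappa)/4$. There is therefore $y_0\in(0,1)$, depending only on $\kappa$, such that $\phi'\ge b$ on $[0,y_0]$. Fix $\alpha\le\min\{y_0/3,\ b/32\}$.

The function $H$ does not depend on $\beta$. Let $\beta_*>0$ solve $H(\beta_*)=1$. The bounds $y/\alpha<H(y)\le y/(\alpha(1-y))$ on $(0,1)$ give $\alpha/2<\beta_*<\alpha$. Every $\beta\in(\alpha/2,\beta_*)$ thus defines a game satisfying (3) with $R<1$.

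For $y\le2\alpha$ we have $J(y)\le y_0$, so the identity (15) gives $K'(y)\ge b\beta\ge b\alpha/2$. On the same interval,
$$H(y)-H(qy)\le\frac{\gamma y}{\alpha(1-y)^2}\le2\alpha y.$$
By (9), for $y\le2\alpha$,
$$G(y)-1\ge-(1-R)+\tfrac14b\alpha y-2\alpha y^2\ge-(1-R)+c_2y,\qquad c_2=b\alpha/8.$$
For $y>2\alpha$, we have $G(y)\ge0$ and $\psi(y)\ge\alpha$. Hence, on all of $[0,1]$,
$$G(y)-1\ge-(1-R)+c_2y-(2/\alpha)\psi(y).$$

Now let $w_t=\mathbb E[H(Y_t)-\tfrac12c_2\psi(Y_t)]$. By (7) and $\alpha\le1/2$, we have $\gamma w_t\le m_t\le w_t$. By (11) and (21),
$$w_{t+1}-w_t\ge m_t\Big[\frac{c_2m_t}{2}-(1-R)\Big]+\Big[\frac{c_2\gamma}{2}-\frac{2m_t}{\alpha}\Big]\mathbb E\psi(Y_t).$$
Let $\delta=c_2\gamma\alpha/4$, which does not depend on $\beta$. Choose $\beta$ so close to $\beta_*$ that $1-R\le c_2p\gamma^2\delta/2$.

If $p\gamma\delta\le w_t\le\delta$, both brackets are nonnegative and $w_{t+1}\ge w_t$. If $w_t>\delta$, then $w_{t+1}\ge m_{t+1}\ge pm_t\ge p\gamma\delta$. Since $w_0\ge1$, we conclude that $w_t\ge p\gamma\delta$, and so $m_t\ge p\gamma^2\delta$, for all $t$. ∎

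### 3.5. Selection of the hare equilibrium

We now drop (3) and let hare exceed the aspiration level.

**Proposition 3.8.** *Consider the continuum population under (1), with $u_2>0$ and any $\tau\in(0,1)$. The hare state is stable and attracts every initial distribution with $m_0>0$ if and only if $u_{12}<0$.*

*Proof.* With $X_t=1-Y_t$ and $\bar x_t=\mathbb EX_t$, rule (2) gives
$$\bar x_{t+1}-\bar x_t=\tau\big(u_{11}\bar x_t+u_{12}^+m_t-u_2\big)\,\mathbb E[X_tY_t]+\tau u_{12}^-m_t\,\mathbb EX_t^2.$$
If $u_{12}\ge0$ and $u_2/u_{11}\le\bar x_0<1$, then $\bar x_t$ never decreases. This proves necessity. If $u_{12}<0$ and $\bar x_0\le u_2/u_{11}$, then $\bar x_t$ never increases. This proves stability.

It remains to prove attraction when $u_{12}<0$. Put $g=\tau u_2$. Whatever her opponents do, an agent at $y>0$ plays hare forever with probability
$$\pi(y)=\prod_{s\ge0}\big[1-(1-g)^s(1-y)\big]>0.$$
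So $m_0>0$ implies $m_t\ge\varepsilon:=\mathbb E\pi(Y_0)>0$ for all $t$.

Whenever the opponent plays hare, $Y_{t+1}\ge y_*:=\min\{g,\tau|u_{12}|\}$. Given any history, the representative agent therefore has probability at least $\varepsilon\pi(y_*)$ of eventually playing only hare. By Lévy's zero–one law, she does so almost surely. Hence $Y_t\to1$ almost surely and $m_t\to1$. ∎

In particular, when $0<-u_{12}<u_{11}-u_2$, the GR dynamic $\dot x=x(1-x)[(u_{11}+u_{12})x-u_2]$ for the probability of stag has two stable equilibria. The continuum process nevertheless selects hare at every fixed step size.

## 4. Conclusion

The closest earlier work is Lahkar (2017), whose game, learning rule and sign conditions we have used. Lahkar and Seymour (2013) allow for heterogeneous strategies under the Cross rule, in a continuous time limit. Here the step size is fixed, and the heterogeneity that learning creates changes the conditions for selection.

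It is known that a fixed step process can behave differently from its differential equation in the long run, because it can lock into pure actions. Börgers and Sarin (1997) show this for the Cross rule. Izquierdo et al. (2007), building on Macy and Flache (2002), analyze it for Bush–Mosteller learning in two-player games. The proof of Proposition 3.8 applies this lock-in idea to a continuum. Lock-in alone does not distinguish the three regimes of Proposition 3.5, which depend on the threshold (6).

The speed of selection in large populations has been studied for other rules, including logit choice (Kreindler and Young, 2013) and win-stay, lose-shift on graphs (Dyer et al., 2002). Mohammadi et al. (2026) study selection by stochastic stability under risk-sensitive learning. Our process has no mutations, and agents use only their own actions and payoffs.

Several of our tools come from the study of epidemics. The number $R$ is a reproduction number in the sense of Diekmann et al. (1990). Weighting individuals by their future infectiousness is a familiar way to build Lyapunov functions (Shuai and van den Driessche, 2013). The three time scales are those of the stochastic logistic epidemic (Andersson and Djehiche, 1998; Dolgoarshinnykh and Lalley, 2006; Brightwell et al., 2018), and the iteration behind (23) adapts the classical survival estimate for critical branching processes. Those results do not apply directly, since each of our agents carries a continuous state that responds to her own actions. The step specific to GR learning is Lemma 3.2, which turns the local threshold into a global one.

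When $u_{11}>0$ and $-\tau u_{11}^2/2<u_2<0$, the value $R=1$ remains the boundary of local stability. Proposition 3.7 shows that global selection can then require more, and we have not determined its exact boundary in that range.
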